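\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs}
\usepackage[skins,breakable]{tcolorbox}
\newtcolorbox{resultbox}{enhanced,breakable,colback=black!2,colframe=black!35,
 boxrule=.5pt,arc=1pt,left=7pt,right=7pt,top=5pt,bottom=5pt}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
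\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\fC}{\mathsf C}\newcommand{\fG}{\mathsf G}
\newcommand{\fH}{\mathsf H}\newcommand{\fI}{\mathsf I}
\newcommand{\fK}{\mathsf K}\newcommand{\fL}{\mathsf L}
\newcommand{\fM}{\mathsf M}\newcommand{\fS}{\mathsf S}
\newcommand{\fT}{\mathsf T}\newcommand{\fV}{\mathsf V}
\newcommand{\fW}{\mathsf W}
\newcommand{\dom}{\vartriangleleft}
\newcommand{\ket}[1]{\lvert #1\rangle}\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{\LARGE Superactivation of every order\\ for quantum and private capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
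Two channels with zero quantum or private capacity can have positive capacity together. We determine which patterns of this kind can occur among any finite number of channels. For every $k\ge2$, we construct $k$ finite-dimensional channels whose product has positive quantum capacity, although any $k-1$ of them have zero private capacity. More generally, every upward-closed family of nonempty subsets of a finite set arises as the family of subproducts with positive capacity, for both capacities at once. There is also an infinite sequence of zero-private-capacity channels, any two of which together have positive quantum capacity. Hence no finite list of criteria closed under tensor products accounts for all zero-capacity channels. The main step is a new converse based on binary estimation. Fix an antidegradable helper mixed with some white noise. We show that it cannot activate a noisy Bell pair whose Pauli frame is hidden in sufficiently large shields. The proof interpolates second moments analytically and applies the maximum principle. Our constructions need large dimensions, which we do not estimate. Finally, we exhibit a two-qubit Pauli channel that is transpose-antidegradable and not antidegradable, but that no antidegradable helper activates. This answers a question of Uthirakalyani G, Halder, and Elkouss.
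\end{abstract}

\setcounter{tocdepth}{2}
\begingroup\small\tableofcontents\endgroup
\clearpage

\section{Introduction}\label{sec:intro}
A channel $\cN:A\to B$ with complement $\cN^c:A\to E$ has quantum and private capacities \cite{CaiWinterYeung,Devetak}
\begin{equation}
 \begin{aligned}
 Q(\cN)&=\sup_{n\ge1}\frac1n\max_{\rho}\bigl[S(B^n)-S(E^n)\bigr],\\
 P(\cN)&=\sup_{n\ge1}\frac1n\max_{\{p_u,\rho_u\}}\bigl[I(U:B^n)-I(U:E^n)\bigr],
 \end{aligned}
 \label{eq:capacities}
\end{equation}
and $Q(\cN)\le P(\cN)$. A vanishing capacity does not make a channel useless. Smith and Yard showed that a channel with positive partial transpose (PPT) and an antidegradable channel can transmit quantum information together, although neither can alone \cite{SmithYard}. This effect is called superactivation. They asked which other pairs display it, whether there are triples, and whether the private capacity behaves in the same way.

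The last question was recently answered by Zhu and Wang \cite{ZhuWangActivation} and by Uthirakalyani G, Halder, and Elkouss \cite{UHE}. Both papers pair an antidegradable helper with a transpose-antidegradable channel, whose environment can prepare the transpose of the receiver's state. Further pairs are known for the quantum capacity \cite{SmithSmolinYard,BOS,ZhuWang,Wu}. To our knowledge, no triple is known for either capacity in which the product is useful and every pair is useless.

The obstacle is a shortage of converses. The established criteria for zero quantum capacity fall into two classes, each closed under tensor products. The first consists of the completely anti-less-noisy channels, whose environment is at least as informative as the receiver in the presence of any quantum reference \cite{HircheRouzeFranca}. It contains the antidegradable channels and the channels with a complete signed lift in the sense of Zhu and Wang \cite{ZhuWang}. The second is Wu's generalized PPT class \cite{Wu}, which contains the PPT channels and hence the transpose-antidegradable ones. Two classes cannot certify a triple. If each of the three pairs lies within one class, then two pairs use the same class, and that class contains all three channels.

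Hirche identified a criterion of a different kind \cite{Hirche}. He proved that $P(\cN)=0$ whenever the environment estimates an encoded bit with no larger minimum mean-square error than the receiver:
\begin{equation}
 \MMSE(U|E^n)\le\MMSE(U|B^n)
 \quad\text{for all $n$ and all equiprobable binary encodings}.
 \label{eq:mmse-comparison}
\end{equation}
This comparison involves no reference system, and it need not survive a product with a different channel. In \cite{Hirche} it is verified either through a complete comparison or through transpose antidegradability, so the resulting examples belong to the two classes above.

\medskip

We show that \eqref{eq:mmse-comparison} holds far outside these classes, and we use it to determine all finite patterns of superactivation. For every $k\ge2$, Theorem~\ref{thm:order} gives finite-dimensional channels with
\begin{equation}
 Q(\cX_1\otimes\dots\otimes\cX_k)>0,
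 \qquad
 P\Bigl(\bigotimes_{i\ne j}\cX_i\Bigr)=0\quad(1\le j\le k).
 \label{eq:intro-order}
\end{equation}
The case $k=3$ answers the question about triples for both capacities. Adding a channel never decreases a capacity, so the useful subsets of a finite collection of channels form an upward-closed family that omits the empty set. Theorem~\ref{thm:patterns} shows that there is no other constraint. Corollary~\ref{cor:infinite} gives an infinite sequence with
\begin{equation}
 P(\cM_i)=0,\qquad Q(\cM_i\otimes\cM_j)>0\quad(i\ne j).
 \label{eq:intro-infinite}
\end{equation}
A zero-capacity class closed under tensor products contains at most one $\cM_i$. The list of two classes therefore cannot be completed by adding finitely many more.

These results rest on one converse, Theorem~\ref{thm:converse}. It concerns a channel $\cB_{d,\lambda}$ whose Choi state is a Bell pair of visibility $\lambda<1$, with the two bits of its Pauli frame hidden in shields of dimension $d$. If $\cA$ is an antidegradable channel mixed with any positive amount of white noise, then
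\begin{equation}
 P(\cB_{d,\lambda}\otimes\cA)=0
 \qquad\text{for all }d\ge d_0(\cA,\lambda).
 \label{eq:intro-converse}
\end{equation}
In contrast, for $\lambda$ close to one, every $\cB_{d,\lambda}$ is activated by some helper of the same type (Proposition~\ref{prop:extension}). The outcome depends on which of the two channels is chosen first. Alternating these choices produces \eqref{eq:intro-order} and \eqref{eq:intro-infinite}.

The channel $\cB_{d,\lambda}$ is built from familiar ingredients: data hiding with Werner states \cite{DLT,EggelingWerner} and the shields of private states \cite{HHHO}. Cubitt et al.\ used large shields to make the coherent information vanish up to any prescribed blocklength \cite{Cubitt}. Their channels have positive capacity, whereas \eqref{eq:intro-converse} holds at all blocklengths for one fixed $d$. To prove it, we regard the second moment of a receiver's observable as a polynomial in the noise covariances of the individual channels. For a Hermitian observable, this polynomial has a symmetry that acts on all channel uses simultaneously. We construct an analytic disc of complex covariances on whose boundary the symmetry and the Cauchy--Schwarz inequality give bounds. The maximum principle then bounds the environment's variance, with no loss in the blocklength.

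The same formalism settles a question posed in \cite{UHE} and taken up in \cite[Section~6]{Hirche}. Is every transpose-antidegradable channel either antidegradable or activated by an antidegradable helper? Theorem~\ref{thm:pauli} shows that the Pauli channel of \cite{UHE}, mixed with ten percent white noise, is a counterexample.

Section~\ref{sec:forms} introduces the second-moment forms and constructs estimators for the environment. Section~\ref{sec:zero} proves the converse, and Section~\ref{sec:activation} derives the superactivation theorems. Section~\ref{sec:examples} contains the infinite sequence and the Pauli example, and Section~\ref{sec:discussion} lists open problems. The two appendices supply the matrix calculations.

\subsection{Notation and preliminaries}
Every system is finite dimensional. We write $\cL(B)$ for the operators on $B$, $\cL_0(B)$ for the traceless ones, and $\tau=\Tr/d_B$ for the normalized trace. The inner product on $\cL(B)$ is $\tau(Y^\dagger Z)$. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$, entropies are in bits, and $h_2$ is the binary entropy. The adjoint of a channel is defined by $\Tr\cN(\rho)Y=\Tr\rho\,\cN^\dagger(Y)$.

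The white-noise channel is $\cR(\rho)=\Tr(\rho)I_B/d_B$. The erasure channel $\cE_{D,p}$ replaces its $D$-dimensional input by a flag with probability $p$. A channel is antidegradable if $\cN=\cD\circ\cN^c$ for some channel $\cD$. Equivalently, it is the marginal of a channel $A\to BB'$ that is invariant under exchanging $B$ and $B'$. In particular, any channel followed by $\cE_{D,1/2}$ is antidegradable. A channel is transpose-antidegradable if $\cD\circ\cN^c$ equals $\cN$ followed by transposition, for some channel $\cD$.

We use the following standard facts \cite{Wilde}. Neither capacity increases under preprocessing or postprocessing. Both satisfy $Q(\cN^{\otimes n})=nQ(\cN)$ and $P(\cN^{\otimes n})=nP(\cN)$. The condition $Q(\cN)>0$ is open, since it is witnessed by one input at one blocklength in \eqref{eq:capacities}. An empty tensor product is the trivial channel on $\mathbb C$.

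\section{Second moments and estimation}\label{sec:forms}
This section expresses the comparison \eqref{eq:mmse-comparison} through matrices that can be tensored and continued analytically. It then constructs the environment's estimators.

\subsection{Signed lifts without a reference}
The following notion is the signed lift of \cite{ZhuWang} with the reference system omitted.

\begin{definition}\label{def:lift}
An \emph{ordinary signed lift} of $\cN$ is a linear Hermiticity-preserving map $\cJ:\cL(B)\to\cL(E)$ such that, for every Hermitian $Y$,
\begin{equation}
 (\cN^c)^\dagger\bigl(\cJ(Y)\bigr)=\cN^\dagger(Y),
 \qquad
 (\cN^c)^\dagger\bigl(\cJ(Y)^2\bigr)\preceq\cN^\dagger(Y^2).
 \label{eq:lift}
\end{equation}
The lift is \emph{complete} if $\id_R\otimes\cJ$ satisfies \eqref{eq:lift} for $\id_R\otimes\cN^c$ and $\id_R\otimes\cN$, for every reference $R$.
\end{definition}

\begin{lemma}[Hirche's criterion]\label{lem:hirche}
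If $\cN^{\otimes n}$ has an ordinary signed lift for every $n$, then $P(\cN)=0$.
\end{lemma}
\begin{proof}
For a uniform bit $U=\pm1$ with output states $\omega_\pm$, the MMSE is the minimum of $\frac12\sum_u\Tr\omega_u(Y-uI)^2$ over Hermitian $Y$ \cite[Proposition~2.1]{Hirche}. Passing from $Y$ on $B^n$ to $\cJ(Y)$ on $E^n$ does not increase this expression. Thus \eqref{eq:mmse-comparison} holds, and it implies $P(\cN)=0$ by \cite[Theorem~4.1]{Hirche}.
\end{proof}

\subsection{Forms and reversal}
A \emph{form} is a map $\fK:\cL(B)\times\cL(B)\to\cL(A)$ that is antilinear in its first argument and linear in its second. We identify it with the operator on $\cL(B)\otimes A$ given by
\begin{equation}
 \bra{Y\otimes\psi}\fK\ket{Z\otimes\varphi}=\bra\psi\fK(Y,Z)\ket\varphi .
\end{equation}
Norms, positivity, adjoints, and products of forms refer to this operator. Closely related matrices appear in the certificates of \cite{ZhuWang,Wu}.

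For $\fL\succeq0$, we write $\fK\dom\fL$ if $\fK=\fL^{1/2}\fT\fL^{1/2}$ with $\norm{\fT}\le1$. Equivalently,
\begin{equation}
 \lvert\bra v\fK\ket w\rvert^2\le\bra v\fL\ket v\bra w\fL\ket w
 \quad\text{for all }v,w.
 \label{eq:domination}
\end{equation}
Such relations can be added and tensored, and they remain true when $\fL$ is increased. For Hermitian $\fK$, the relation means $-\fL\preceq\fK\preceq\fL$.

The \emph{reversal} of a form is
\begin{equation}
 \fK^\Gamma(Y,Z)=\fK(Z^\dagger,Y^\dagger).
\end{equation}
In a Hermitian orthonormal basis of $\cL(B)$, this is a partial transposition. It is complex linear in $\fK$, acts factor by factor on tensor products, and satisfies
\begin{equation}
 \fK^\Gamma(Y,Y)=\fK(Y,Y)\qquad\text{whenever }Y=Y^\dagger.
 \label{eq:reversal}
\end{equation}

A form is \emph{centered} if it vanishes whenever one argument is $I$. We regard centered forms as operators on $\cL_0(B)\otimes A$ and write $\fI$ for the identity on that space. Note that $\fI^\Gamma=\fI$. A channel $\cN$ has a mean form, a variance form, and a commutator form:
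\begin{equation}
 \begin{aligned}
 \fM(Y,Z)&=\cN^\dagger(Y)^\dagger\cN^\dagger(Z),\\
 \fV(Y,Z)&=\cN^\dagger(Y^\dagger Z)-\fM(Y,Z),\\
 \fC&=\fM^\Gamma-\fM.
 \end{aligned}
 \label{eq:forms}
\end{equation}
The forms $\fM$ and $\fV$ are positive, the latter by Stinespring's theorem. The forms $\fV$ and $\fC$ are centered, and $\fC^\Gamma=-\fC$. For a centered form $\fK$, define
\begin{equation}
 \fK^\sharp=\fK^\Gamma+\fC,
 \qquad\text{so that}\qquad
 \fM+\fK^\sharp=(\fM+\fK)^\Gamma.
 \label{eq:sharp}
\end{equation}

White noise bounds the variance from below:
\begin{equation}
 \cN=(1-t)\cN_0+t\cR\quad\Longrightarrow\quad\fV\succeq t\,\fI .
 \label{eq:floor}
\end{equation}
Indeed, put $\Delta=\cN_0^\dagger-\cR^\dagger$ and let $\fV_0$ be the variance form of $\cN_0$. Then $\fV$ is the sum of $(1-t)\fV_0$, $t\,\fI$, and the positive form $t(1-t)\Delta(Y)^\dagger\Delta(Z)$.

\subsection{Environmental estimators}
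Every Hermitian fixed point of $\sharp$ determines an unbiased estimator for the environment. The fixed point is the covariance between the errors of the two parties.

\begin{resultbox}
\begin{proposition}[Estimators from fixed points]\label{prop:estimator}
Let $\cN$ have a positive definite Choi matrix, and let $\fS$ be a centered Hermitian form with $\fS^\sharp=\fS$. Then $\fV$ is invertible on $\cL_0(B)\otimes A$, and there is a linear Hermiticity-preserving map $\cJ:\cL(B)\to\cL(E)$ with $(\cN^c)^\dagger\circ\cJ=\cN^\dagger$ and
\begin{equation}
 (\cN^c)^\dagger\bigl(\cJ(Y)^\dagger\cJ(Z)\bigr)=(\fM+\fS\fV^{-1}\fS)(Y,Z).
 \label{eq:eve-form}
\end{equation}
\end{proposition}
\end{resultbox}
\begin{proof}
Take a minimal dilation $V:A\to B\otimes E$, so that $d_E=d_Ad_B$. Define
\[
 T:\cL(B)\otimes A\to B\otimes E,\qquad T(Y\otimes\psi)=YV\psi .
\]
Its range is $B\otimes\supp\cN^c(I)=B\otimes E$. The two spaces have equal dimension, so $T$ is invertible. Moreover, $\fG:=T^\dagger T=\fM+\fV$.

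Each $H\in\cL(E)$ defines an antilinear map $Y\mapsto V^\dagger(Y^\dagger\otimes H)V$ from $\cL(B)$ to $\cL(A)$. If this map vanishes, then $T^\dagger HV=0$, so $HV=0$ and $H=0$ by minimality. Both $\cL(E)$ and the space of antilinear maps have dimension $d_A^2d_B^2$. Hence every antilinear map arises from exactly one $H$. With $\fK=\fM+\fS$, we may therefore define a linear map $\cJ$ by
\begin{equation}
 V^\dagger\bigl(Y^\dagger\otimes\cJ(Z)\bigr)V=\fK(Y,Z).
 \label{eq:define-lift}
\end{equation}
The choice $Y=I$ gives $(\cN^c)^\dagger\circ\cJ=\cN^\dagger$. The form $\fK$ is Hermitian and $\fK^\Gamma=\fK$, so
\[
 V^\dagger\bigl(Y^\dagger\otimes\cJ(Z)^\dagger\bigr)V
 =\fK(Y^\dagger,Z)^\dagger=\fK(Z,Y^\dagger)=\fK(Y,Z^\dagger).
\]
Uniqueness gives $\cJ(Z)^\dagger=\cJ(Z^\dagger)$.

Put $T'(Z\otimes\varphi)=\cJ(Z)V\varphi$. Equation~\eqref{eq:define-lift} reads $T^\dagger T'=\fK$. The left side of \eqref{eq:eve-form} is therefore the form $T'^\dagger T'=\fK\fG^{-1}\fK$. Finally, the linear map
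\[
 Y\otimes\psi\longmapsto\cN^\dagger(Y)\psi\ \oplus\ (Y-\tau(Y)I)\otimes\psi
\]
is a bijection onto $A\oplus(\cL_0(B)\otimes A)$. Under the corresponding congruence, $\fG$ and $\fK$ become $I_A\oplus\fV$ and $I_A\oplus\fS$. Thus $\fV$ is invertible and $\fK\fG^{-1}\fK=\fM+\fS\fV^{-1}\fS$.
\end{proof}

If $-\fV\preceq\fS\preceq\fV$, then $\fS\fV^{-1}\fS\preceq\fV$, and $\cJ$ is a complete signed lift. To see this for an observable $\sum_aC_a\otimes Y_a$ on $RB$ and a vector $\psi$ on $RA$, evaluate the forms on $\sum_aY_a\otimes C_a\psi$. In the next section we obtain ordinary lifts for channels that need not satisfy this inequality.

\section{Zero private capacity}\label{sec:zero}
We describe the two kinds of channels in \eqref{eq:intro-converse} and then prove the comparison for their products.

\subsection{Strictly antidegradable helpers}
We call $\cA$ \emph{strictly antidegradable} if $\cA=(1-t)\cA_0+t\cR$ for an antidegradable channel $\cA_0$ and some $0<t\le1$. Its Choi matrix is then positive definite. The next lemma joins a positive form to a fixed point of $\sharp$ by an analytic disc.

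\begin{lemma}[Analytic disc for a helper]\label{lem:helper}
Let $\cA$ be strictly antidegradable. There are a centered Hermitian form $\fS=\fS^\sharp$ and centered forms $\fK(\zeta)$, holomorphic near the closed unit disc, such that:
\begin{enumerate}
\item[(a)] $\fS\fV^{-1}\fS\preceq\fK(0)$;
\item[(b)] $\fK(\zeta)\dom\fV$ for $|\zeta|=1$;
\item[(c)] $\fK(\zeta)\dom\fK(0)$ and $\fK(\zeta)^\sharp\dom\fV$ for all $\zeta$ sufficiently close to $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\widehat\cA_0:A\to BB'$ be a symmetric extension of $\cA_0$. Then $\widehat\cA=(1-t)\widehat\cA_0+t\cR_{A\to BB'}$ is a symmetric extension of $\cA$. Define $\fS$ by
\[
 (\fM+\fS)(Y,Z)=\widehat\cA^\dagger(Y^\dagger\otimes Z).
\]
This $\fS$ is centered. By the exchange symmetry, it is Hermitian and fixed by $\sharp$. On the operators $Y\otimes I\pm I\otimes Y$, the variance form of $\widehat\cA$ equals $2(\fV\pm\fS)$. Applying \eqref{eq:floor} to $\widehat\cA$ gives $\fV\pm\fS\succeq t\,\fI$. Hence $\fW=\fV^{-1/2}\fS\fV^{-1/2}$ has norm less than one.

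Choose $r$ with $\norm{\fW}<r<1$, and set
\[
 \fT=(\fW-r\fI)(\fI-r\fW)^{-1},\qquad
 \fK(\zeta)=\fV^{1/2}(r\fI+\zeta\fT)(\fI+r\zeta\fT)^{-1}\fV^{1/2}.
\]
The M\"obius maps $w\mapsto(w-r)/(1-rw)$ and $w\mapsto(r+w)/(1+rw)$ preserve the unit disc and are inverse to each other. Diagonalizing $\fW$ therefore gives (b), together with $\fK(0)=r\fV$ and $\fK(1)=\fS$. Part (a) follows from $\fW^2\preceq r\fI$. As $\zeta\to1$, both $\fK(\zeta)$ and $\fK(\zeta)^\sharp$ tend to $\fS$. Since $\fV$ is invertible and $\norm{\fW}<r$, both are then dominated by $r\fV$, which proves (c).
\end{proof}

\subsection{Hidden Bell channels}\label{sec:hidden}
Let $d\ge2$ and $A=B=\mathbb C^2\otimes\mathbb C^d\otimes\mathbb C^d$. Write $B=B_0B_1B_2$, and let $R=R_0R_1R_2$ be a copy of $A$. We call the $d$-dimensional factors shields. With $F_j$ the swap of $R_j$ and $B_j$, put
\begin{equation}
 g_1=\sigma_z^{R_0}\sigma_z^{B_0}F_1,\qquad
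 g_2=\sigma_x^{R_0}\sigma_x^{B_0}F_2 .
\end{equation}
These are commuting Hermitian unitaries, and $g_1$, $g_2$, and $g_1g_2$ have zero partial trace over $B$. For $0<\lambda<1$, the \emph{hidden Bell channel} $\cB_{d,\lambda}$ is the channel with normalized Choi state
\begin{equation}
 \omega_{RB}=\frac{\lambda(I+g_1)(I+g_2)+(1-\lambda)I}{4d^4}.
 \label{eq:hidden}
\end{equation}
In the first term, $R_0B_0$ carries a Bell state whose label is given by the eigenvalues of $F_1$ and $F_2$. The receiver can read these eigenvalues if he also holds $R_1$ and $R_2$.

The following lemma expresses the hiding in terms of forms. The means of all traceless observables are controlled by one positive form $\fH$, whose reversal is small. The proof is a direct calculation, given in Appendix~\ref{app:hidden}.

\begin{lemma}[Hiding bounds]\label{lem:hidden}
Put $q=1-\lambda$. The channel $\cB_{d,\lambda}$ satisfies $\fV\succeq q\fI$. There are centered Hermitian forms $\fH$ and $\fS=\fS^\sharp$ with
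\begin{equation}
 0\preceq\fH\preceq\fI,\qquad
 \norm{\fH^\Gamma}\le\frac3d,\qquad
 \fC\dom4\fH+\frac7d\,\fI,\qquad
 \fS\fV^{-1}\fS\preceq\frac9q\,\fH .
 \label{eq:hiding}
\end{equation}
In particular, $\norm{\fC}\le11$.
\end{lemma}

\subsection{Comparison at every blocklength}
The last bound in \eqref{eq:hiding} allows the environment's variance form to exceed the receiver's. The excess is a multiple of $\fH$ and becomes negligible after reversal. However, \eqref{eq:reversal} only permits reversing all channel uses together, and we control a reversed helper only near $\zeta=1$. The proof below therefore makes the coefficient of $\fH$ small on the unit circle except on a short arc around that point.

\begin{resultbox}
\begin{theorem}[Large shields prevent activation]\label{thm:converse}
Let $\cA_1,\dots,\cA_s$ be strictly antidegradable channels, where $s\ge0$, and let $0<\lambda<1$. There is a number $d_0$, depending on these channels and on $\lambda$, with the following property. Every finite tensor product $\cN$ of channels from
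\[
 \{\cA_1,\dots,\cA_s\}\cup\{\cB_{d,\lambda}:d\ge d_0\},
\]
with repetitions allowed, has an ordinary signed lift and satisfies $P(\cN)=0$.
\end{theorem}
\end{resultbox}
\begin{proof}
\emph{Two polynomials.} Put $q=1-\lambda$ and $c=q/24$, and let $\mathbb T$ be the unit circle. Choose an open arc $J\subset\mathbb T$ containing $1$ on which $|1-\zeta|\le1/2$ and on which Lemma~\ref{lem:helper}(c) holds for each of the $s$ helpers. For a sufficiently large $m$, the polynomial $\kappa(\zeta)=\zeta\bigl((1+\zeta)/2\bigr)^m$ satisfies
\begin{equation}
 \kappa(0)=0,\qquad\kappa(1)=1,\qquad
 |\kappa|\le1\text{ on }\mathbb T,\qquad
 |\kappa|\le c\text{ on }\mathbb T\setminus J .
\end{equation}
Choose an open arc $J'\subset J$ containing $1$ on which $|1-\kappa|\le c$. The compact set $\mathbb T\setminus J'$ has connected complement. By Runge's theorem, $1/\zeta$ can be approximated uniformly on it by polynomials $p$. A sufficiently good approximation gives a polynomial $u(\zeta)=(9/q)(1-\zeta p(\zeta))$ with
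\begin{equation}
 u(0)=9/q,\qquad|u|\le c\text{ on }\mathbb T\setminus J'.
\end{equation}
Set $L=\max_{\mathbb T}|u|$ and $d_0=9L/q$. Since $L\ge u(0)\ge9$, every $d\ge d_0$ satisfies $3L/d\le q/3$ and $7/d\le q/8$.

\medskip
\noindent\emph{The disc for a hidden Bell channel.} For $\cB_{d,\lambda}$ with $d\ge d_0$, define
\begin{equation}
 \fK(\zeta)=\frac q4(1-\zeta)\,\fI+u(\zeta)\,\fH+\kappa(\zeta)\,\fC .
 \label{eq:hidden-disc}
\end{equation}
Then $\fK(0)=(q/4)\fI+(9/q)\fH\succeq\fS\fV^{-1}\fS$. We apply Lemma~\ref{lem:hidden} on three parts of the circle. On $\mathbb T\setminus J$, we have $\norm{\fK(\zeta)}\le q/2+c+11c=q$, so $\fK(\zeta)\dom\fV$. On $J\setminus J'$,
\[
 \fK(\zeta)\dom\Bigl(\frac q8+\frac7d\Bigr)\fI+(c+4)\fH\preceq\fK(0).
\]
On $J'$, we use $\fC^\Gamma=-\fC$ to write
\[
 \fK(\zeta)^\sharp=\frac q4(1-\zeta)\,\fI+u(\zeta)\,\fH^\Gamma+\bigl(1-\kappa(\zeta)\bigr)\fC .
\]
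Its norm is at most $q/8+3L/d+11c\le q$, so $\fK(\zeta)^\sharp\dom\fV$.

\medskip
\noindent\emph{The maximum principle.} Write $\cN=\bigotimes_i\cN_i$. Give each factor its disc $\fK_i(\zeta)$, from Lemma~\ref{lem:helper} or from \eqref{eq:hidden-disc}. All factors then satisfy the same three relations:
\begin{equation}
 \begin{aligned}
 \fK_i(\zeta)&\dom\fV_i&&\text{on }\mathbb T\setminus J,\\
 \fK_i(\zeta)&\dom\fK_i(0)&&\text{on }J\setminus J',\\
 \fK_i(\zeta)^\sharp&\dom\fV_i&&\text{on }J'.
 \end{aligned}
 \label{eq:three-arcs}
\end{equation}
Fix a Hermitian observable $Y$ on the joint output and a vector $\psi$ on the joint input. Define
\begin{equation}
 \begin{aligned}
 f(\zeta)&=\bra{Y\otimes\psi}\bigotimes_i\bigl(\fM_i+\fK_i(\zeta)\bigr)\ket{Y\otimes\psi},\\
 b&=\bra{Y\otimes\psi}\bigotimes_i(\fM_i+\fV_i)\ket{Y\otimes\psi}
 =\bra\psi\cN^\dagger(Y^2)\ket\psi .
 \end{aligned}
\end{equation}
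The function $f$ is holomorphic near the closed disc, and $f(0)\ge0$. By \eqref{eq:reversal} and \eqref{eq:sharp}, its value is unchanged when every $\fK_i(\zeta)$ is replaced by $\fK_i(\zeta)^\sharp$. Add $\fM_i$ to both sides of each relation in \eqref{eq:three-arcs} and take tensor products. Then \eqref{eq:domination} gives
\begin{equation}
 |f|\le b\ \text{ on }(\mathbb T\setminus J)\cup J',
 \qquad
 |f|\le f(0)\ \text{ on }J\setminus J'.
\end{equation}
Suppose that $f(0)>b$. Then $|f|\le f(0)$ on the whole circle, so $f$ is constant by the maximum principle. This contradicts $|f(1)|\le b$. Hence $f(0)\le b$.

\medskip
\noindent\emph{The lift.} Let $\cJ_i$ be the map that Proposition~\ref{prop:estimator} associates with $\fS_i$. The product $\cJ=\bigotimes_i\cJ_i$ preserves Hermiticity and all means. Since $0\preceq\fS_i\fV_i^{-1}\fS_i\preceq\fK_i(0)$ for each factor,
\[
 \bra\psi(\cN^c)^\dagger\bigl(\cJ(Y)^2\bigr)\ket\psi
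 =\bra{Y\otimes\psi}\bigotimes_i\bigl(\fM_i+\fS_i\fV_i^{-1}\fS_i\bigr)\ket{Y\otimes\psi}
 \le f(0)\le b .
\]
Thus $\cJ$ is an ordinary signed lift of $\cN$. Every tensor power of $\cN$ is a product of the same kind, and $d_0$ does not depend on the number of factors. Lemma~\ref{lem:hirche} gives $P(\cN)=0$.
\end{proof}

The argument does not extend to an arbitrary noiseless reference, because the reference would have to be reversed as well. The next section shows that the complete comparison indeed fails when $\lambda$ is close to one.

\section{Superactivation}\label{sec:activation}
We first activate a hidden Bell channel by a large erasure channel. We then simulate that erasure channel with several helpers and iterate.

\subsection{Erasure assistance}
The second half of the following proof is the privacy-based activation of Smith and Yard \cite{SmithYard}, in the version for rarely successful helpers used in \cite{Cubitt,ZhuWang}.

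\begin{lemma}[Activation by a large erasure channel]\label{lem:erasure}
Let $0<\eta\le1$ and $\varepsilon=h_2\bigl((1-\lambda)/2\bigr)<\eta/2$. For every $d\ge2$, there is a $D$ with $Q(\cB_{d,\lambda}\otimes\cE_{D,1-\eta})>0$.
\end{lemma}
\begin{proof}
The environment $E$ purifies the Choi state \eqref{eq:hidden}. Let $U$ and $U'$ be the results of measuring $\sigma_z$ and $\sigma_x$ on $R_0$, respectively. Both $g_1$ and $g_2$ have expectation $\lambda$. Fano's inequality therefore gives $H(U|BR_1)\le\varepsilon$ and $H(U'|BR_2)\le\varepsilon$. The entropic uncertainty relation $H(U|ER_1)+H(U'|BR_2)\ge1$ \cite{Berta} yields $I(U:ER_1)\le\varepsilon$.

The sender produces this ensemble by encoding a uniform bit $U$ in the $\sigma_z$ basis, maximally entangling the first shield with $R_1$, and leaving the second shield maximally mixed. She sends $R_1$ through $\cE_{d,1-\eta}$. The receiver's information is at least $\eta(1-\varepsilon)$. The joint environment is a postprocessing of $ER_1$, so its information is at most $\varepsilon$. Hence $\cM=\cB_{d,\lambda}\otimes\cE_{d,1-\eta}$ satisfies $P(\cM)\ge\eta-2\varepsilon>0$.

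Fix $0<\delta<\eta/2$. The private coding theorem \cite{Devetak} gives a blocklength $n$ and two input states of $\cM^{\otimes n}$ that encode a uniform bit with conditional entropy at most $\delta$ at the receiver and at least $1-\delta$ at the environment. Purify both states on a system of dimension $D\ge d$, and send that system through $\cE_{D,1-\eta}$. For an ensemble of pure states, the coherent information of the average state equals the environment's conditional entropy of the label minus the receiver's. With probability $\eta$, the environment does not obtain the purifying system. The coherent information is thus at least $\eta(1-\delta)-\delta>0$. Finally, $n+1$ uses of $\cB_{d,\lambda}\otimes\cE_{D,1-\eta}$ simulate $\cM^{\otimes n}\otimes\cE_{D,1-\eta}$.
\end{proof}

We say that $\cX'$ \emph{descends} from $\cX$ if $\cX'=\cD\circ\cX^{\otimes m}$ for some $m\ge1$ and some channel $\cD$. This relation is reflexive and transitive. The next proposition turns any useful collection into a collection of helpers that becomes useful again with one more channel.

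\begin{resultbox}
\begin{proposition}[Adding one factor]\label{prop:extension}
Suppose that $Q(\cX_1\otimes\dots\otimes\cX_\ell)>0$ and $h_2\bigl((1-\lambda)/2\bigr)<2^{-\ell-1}$. For every $d\ge2$, there are strictly antidegradable channels $\cX_i'$ descending from $\cX_i$ such that
\begin{equation}
 Q(\cX_1'\otimes\dots\otimes\cX_\ell'\otimes\cB_{d,\lambda})>0.
 \label{eq:extension}
\end{equation}
\end{proposition}
\end{resultbox}
\begin{proof}
Take $D$ from Lemma~\ref{lem:erasure} with $\eta=2^{-\ell}$. Let $\cX_{i,m}$ apply $\cX_i^{\otimes m}$ and then erase the entire output with probability $1/2$. This channel is antidegradable.

Since $\bigotimes_i\cX_i$ has positive quantum capacity, encoding and decoding over $m$ uses produces a channel $\mathcal I_m$ on $\mathbb C^D$ that tends to the identity as $m\to\infty$. Use the same encoder with $\bigotimes_i\cX_{i,m}$. Decode if no output is erased, and report an erasure otherwise. This simulates $\cE_{D,1-\eta}\circ\mathcal I_m$. Positivity of the quantum capacity is an open condition, so $\bigotimes_i\cX_{i,m}\otimes\cB_{d,\lambda}$ has positive quantum capacity for some $m$. For the same reason, \eqref{eq:extension} holds for $\cX_i'=(1-t)\cX_{i,m}+t\cR$ with a sufficiently small $t>0$. Each $\cX_i'$ is strictly antidegradable and descends from $\cX_i$.
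\end{proof}

\subsection{Arbitrary order}
The shield dimension in Proposition~\ref{prop:extension} is arbitrary. At each step we can therefore choose it too large for all helpers constructed earlier.

\begin{resultbox}
\begin{theorem}[Superactivation of order $k$]\label{thm:order}
For every $k\ge1$, there are finite-dimensional channels $\cX_1,\dots,\cX_k$ such that
\begin{equation}
 Q\Bigl(\bigotimes_{i=1}^k\cX_i\Bigr)>0,
 \qquad
 P\Bigl(\bigotimes_{i\ne j}\cX_i\Bigr)=0\quad\text{for every }j.
\end{equation}
\end{theorem}
\end{resultbox}
\begin{proof}
Fix $\lambda<1$ with $h_2\bigl((1-\lambda)/2\bigr)<2^{-k}$. For $\ell=1,\dots,k$, we construct a list $\cX_1^{(\ell)},\dots,\cX_\ell^{(\ell)}$ whose product has positive quantum capacity and whose first $\ell-1$ entries are strictly antidegradable. Let $t_\ell$ denote the number $d_0$ that Theorem~\ref{thm:converse} assigns to those $\ell-1$ entries.

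The first list consists of the identity channel on a qubit. Given the lists up to $\ell<k$, choose an integer $d_{\ell+1}\ge\max\{t_1,\dots,t_\ell\}$. Apply Proposition~\ref{prop:extension} to the $\ell$th list with this shield dimension. It gives strictly antidegradable channels $\cX_i^{(\ell+1)}$ descending from $\cX_i^{(\ell)}$ for $i\le\ell$. Together with $\cX_{\ell+1}^{(\ell+1)}=\cB_{d_{\ell+1},\lambda}$, they form the next list.

Put $\cX_i=\cX_i^{(k)}$. The full product has positive quantum capacity by construction. Now omit the index $j$. For $i<j$, the channel $\cX_i$ descends from $\cX_i^{(j)}$, which is one of the helpers defining $t_j$. For $i>j$, it descends from $\cB_{d_i,\lambda}$, and $d_i\ge t_j$. Hence $\bigotimes_{i\ne j}\cX_i$ is a postprocessing of a product covered by Theorem~\ref{thm:converse}. Its private capacity is zero.
\end{proof}

\subsection{Monotone patterns}
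A family $\mathfrak F$ of subsets of $\{1,\dots,m\}$ is \emph{upward closed} if every superset of a member is a member. To realize such a family, we distribute the channels of Theorem~\ref{thm:order} in the way that Ito, Saito, and Nishizeki distribute the shares of a secret \cite{ISN}.

\begin{resultbox}
\begin{theorem}[All monotone patterns occur]\label{thm:patterns}
Let $\mathfrak F$ be a family of subsets of $\{1,\dots,m\}$. There are finite-dimensional channels $\cN_1,\dots,\cN_m$ with
\begin{equation}
 Q\Bigl(\bigotimes_{i\in S}\cN_i\Bigr)>0\quad(S\in\mathfrak F),
 \qquad
 P\Bigl(\bigotimes_{i\in S}\cN_i\Bigr)=0\quad(S\notin\mathfrak F)
\end{equation}
if and only if $\mathfrak F$ is upward closed and $\emptyset\notin\mathfrak F$.
\end{theorem}
\end{resultbox}
\begin{proof}
The conditions are necessary because $Q\le P$ and additional factors cannot decrease $Q$. Conversely, let $T_1,\dots,T_k$ be the maximal subsets outside $\mathfrak F$. Take $\cX_1,\dots,\cX_k$ from Theorem~\ref{thm:order}, and put
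\[
 \cN_i=\bigotimes_{j:\,i\notin T_j}\cX_j .
\]
If $S\in\mathfrak F$, then $S$ is contained in no $T_j$. The product over $S$ therefore contains every $\cX_j$ and has positive quantum capacity. If $S\notin\mathfrak F$, then $S\subseteq T_j$ for some $j$. The product over $S$ contains no copy of $\cX_j$, so a tensor power of $\bigotimes_{i\ne j}\cX_i$ simulates it. Its private capacity is zero.
\end{proof}

Replacing all $\cN_i$ by their $n$th tensor powers makes the positive capacities as large as desired and preserves the zeros. Since $P(\cN)=0$ means that $\cN^c$ is less noisy than $\cN$ at every blocklength, the theorem also describes all ways in which this regularized order can fail to tensorize.

\section{Examples}\label{sec:examples}
The first example lies beyond every finite list of tensor-stable criteria. The second concerns the overlap of two established criteria.

\subsection{Infinitely many channels that activate one another}
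Theorem~\ref{thm:patterns} gives arbitrarily large finite collections in which every pair superactivates. The same ingredients give a single infinite collection.

\begin{resultbox}
\begin{corollary}[No finite list of tensor-stable criteria]\label{cor:infinite}
There are finite-dimensional channels $\cM_1,\cM_2,\dots$ with $P(\cM_i)=0$ for all $i$ and $Q(\cM_i\otimes\cM_j)>0$ for all $i\ne j$. Consequently, the channels with zero private capacity are not covered by finitely many classes of zero-quantum-capacity channels that are each closed under tensor products.
\end{corollary}
\end{resultbox}
\begin{proof}
Fix $\lambda<1$ with $h_2\bigl((1-\lambda)/2\bigr)<1/4$. Suppose that strictly antidegradable channels $\cA_1,\dots,\cA_{j-1}$ have been chosen. By Theorem~\ref{thm:converse}, there is a $d_j$ for which
\[
 \cM_j=\cB_{d_j,\lambda}\otimes\cA_1\otimes\dots\otimes\cA_{j-1}
\]
has zero private capacity. Proposition~\ref{prop:extension}, applied to the identity channel on a qubit, gives a strictly antidegradable $\cA_j$ with $Q(\cA_j\otimes\cB_{d_j,\lambda})>0$. For $i<j$, the product $\cM_i\otimes\cM_j$ contains both $\cB_{d_i,\lambda}$ and $\cA_i$. Each of the classes in the statement can therefore contain at most one $\cM_j$.
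\end{proof}

In particular, all but at most two of these channels are neither completely anti-less noisy nor in the generalized PPT class of \cite{Wu}. Each of them nevertheless satisfies the estimation comparison \eqref{eq:mmse-comparison}.

\subsection{A noisy Pauli channel}\label{sec:pauli}
Consider the two-qubit channel of \cite{UHE},
\begin{equation}
 \cF(\rho)=\frac16\sum_{G\in\mathcal P}G\rho G,
 \qquad\mathcal P=\{XX,YI,IZ,XZ,IY,YZ\},
\end{equation}
where the two-letter words denote tensor products of Pauli matrices. It is transpose-antidegradable, and the qubit half-erasure channel activates it \cite{UHE}. White noise destroys all activation by antidegradable helpers before it makes the channel antidegradable. This differs from qubit channels, for which the two properties coincide \cite{Iyer}.

\begin{resultbox}
\begin{theorem}[Transpose antidegradability without activation]\label{thm:pauli}
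The channel $\cF'=\frac9{10}\cF+\frac1{10}\cR$ is transpose-antidegradable and is not antidegradable. It has a complete signed lift, and $P(\cF'\otimes\cA)=0$ for every antidegradable channel $\cA$.
\end{theorem}
\end{resultbox}
\begin{proof}
Both $\cF$ and $\cR$ are transpose-antidegradable. The environment of their mixture can read which branch occurred and apply the corresponding simulator. Thus $\cF'$ is transpose-antidegradable.

Let $\Pi$ project onto the six vectors $\ket{\Phi_G}=(I\otimes G)\ket\Phi$ with $G\in\mathcal P$, where $\ket\Phi=\frac12\sum_{i=0}^3\ket{ii}$. The Choi state of $\cF'$ gives $\Pi$ the weight $\frac9{10}+\frac1{10}\cdot\frac6{16}=\frac{15}{16}$. On $RBB'$, the overlap of $\ket{\Phi_G}_{RB}$ with $\ket{\Phi_{G'}}_{RB'}$ is the map
\[
 \tfrac14G'G=\tfrac14\Lambda_{GG'}GG'
\]
from $B$ to $B'$. Here $\Lambda$ is the $6\times6$ matrix of commutation signs. It satisfies $\Lambda^2=4I+2\Lambda$ \cite[Section~2]{UHE}, so $\norm{\Pi_{RB}\Pi_{RB'}}=\norm\Lambda/4=(1+\sqrt5)/4$. It follows that
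\[
 \tfrac12\norm{\Pi_{RB}+\Pi_{RB'}}
 \le\tfrac12\bigl(1+\norm{\Pi_{RB}\Pi_{RB'}}\bigr)
 =\frac{5+\sqrt5}8<\frac{15}{16}.
\]
The Choi state has no symmetric extension, and $\cF'$ is not antidegradable.

Appendix~\ref{app:pauli} constructs a centered Hermitian form with $\fS^\sharp=\fS$ and $-\fV\preceq\fS\preceq\fV$. By Proposition~\ref{prop:estimator} and the remark after it, $\cF'$ has a complete signed lift. It is therefore completely anti-less noisy \cite{ZhuWang}, \cite[Theorem~3.2]{Hirche}. Antidegradable channels share this property. It is preserved by tensor products and implies zero private capacity \cite{HircheRouzeFranca}.
\end{proof}

\section{Discussion}\label{sec:discussion}
Monotonicity is the only general constraint on which subsets of a finite collection of channels have positive quantum or private capacity. In particular, knowing that all subsets up to a given size are useless does not determine whether a larger subset is useful. The proof uses the fact that \eqref{eq:mmse-comparison} concerns Hermitian observables without a reference. This makes reversal available, and analytic interpolation lets a noisy antidegradable helper take part in it. The resulting converse depends on the helper through the length of one arc. Different helpers thus lead to different classes of zero-capacity channels.

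Our constructions are not economical. The number $d_0$ comes from a polynomial approximation, and each step in Theorem~\ref{thm:order} takes tensor powers of the preceding channels. We do not know the smallest dimension that supports superactivation of order three, or whether every order occurs in one fixed dimension. Theorem~\ref{thm:patterns} also gives the quantum and private capacities the same pattern. It remains to decide whether any two nested upward-closed families can be prescribed for them separately. Finally, the hiding bounds require large shields, so our converse does not apply to standard low-dimensional noise such as the qubit depolarizing channel.

\appendix
\section{Calculations for the hidden Bell channel}\label{app:hidden}
We prove Lemma~\ref{lem:hidden}. The bound $\fV\succeq q\fI$ follows from \eqref{eq:floor} and \eqref{eq:hidden}.

\paragraph{Means.}
Consider the mutually orthogonal subspaces
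\[
 \sigma_z\otimes\cL(\mathbb C^d)\otimes I,\qquad
 \sigma_x\otimes I\otimes\cL(\mathbb C^d),\qquad
 \sigma_y\otimes\cL(\mathbb C^d\otimes\mathbb C^d)
\]
of $\cL_0(B)$. Write the orthogonal projections of $Y$ onto them as $\sigma_z\otimes Y_1$, $\sigma_x\otimes Y_2$, and $\sigma_y\otimes Y_3$, where each $Y_j$ acts on $\mathbb C^d\otimes\mathbb C^d$. We have $\cB_{d,\lambda}^\dagger(Y)=2d^2\bigl(\Tr_B[\omega(I\otimes Y)]\bigr)^{\mathsf T}$ and $g_1g_2=-\sigma_y^{R_0}\sigma_y^{B_0}F_1F_2$. This gives
\begin{equation}
 \begin{gathered}
 \cB_{d,\lambda}^\dagger(Y)=\tau(Y)I+\lambda\sum_{j=1}^3y_j(Y),\\
 y_1(Y)=\frac{\sigma_z\otimes Y_1^{\mathsf T}}d,\qquad
 y_2(Y)=\frac{\sigma_x\otimes Y_2^{\mathsf T}}d,\qquad
 y_3(Y)=\frac{\sigma_y\otimes Y_3^{\mathsf T}}{d^2}.
 \end{gathered}
\end{equation}
Define centered forms by
\begin{equation}
 \fM_{jl}(Y,Z)=y_j(Y)^\dagger y_l(Z),\qquad
 \fH=\sum_j\fM_{jj},\qquad
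 \fM_0=\lambda^2\sum_{j,l}\fM_{jl}.
\end{equation}
The Cauchy--Schwarz inequality gives $0\preceq\fM_0\preceq3\fH$ and $\pm(\fM_{12}+\fM_{21})\preceq\fH$.

\paragraph{The bound on $\fH$.}
In dimension $n$, the map $Y\otimes\psi\mapsto Y^{\mathsf T}\psi/n$ from $\cL(\mathbb C^n)\otimes\mathbb C^n$ to $\mathbb C^n$ has norm one. Indeed, the operators $\sqrt n\,\ket a\bra b$ are orthonormal, so the product of this map with its adjoint is $n^{-1}\sum_{a,b}\ket b\bra b=I$. Taking $n=d$ or $n=d^2$ shows that $\fM_{jj}$ is at most the projection onto the $j$th subspace, tensored with $I_A$. Hence $0\preceq\fH\preceq\fI$.

\paragraph{Reversals.}
Each $y_j$ preserves Hermiticity, so $\fM_{jl}^\Gamma(Y,Z)=y_j(Z)\,y_l(Y)^\dagger$. The values of $y_1$ and $y_2$ anticommute, since their Pauli factors anticommute and they act on different shields. Thus
\begin{equation}
 \fM_{12}^\Gamma=-\fM_{21},\qquad\fM_{21}^\Gamma=-\fM_{12}.
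 \label{eq:cross}
\end{equation}
For the other seven pairs, $\fM_{jl}^\Gamma(Y,Z)$ is a scalar times a unitary on the qubit, tensored with $(Y_l^\dagger Z_j)^{\mathsf T}$. In dimension $n$, the form $(Y,Z)\mapsto(Y^\dagger Z)^{\mathsf T}$ has norm at most $n$, because both maps $X\mapsto\Tr(X)I\pm X^{\mathsf T}$ are completely positive. If $j=l\in\{1,2\}$, we use this with $n=d$, and the scalar is $d^{-2}$. If one index is $3$, we use it with $n=d^2$, and the scalar is at most $d^{-3}$. In all seven cases,
\begin{equation}
 \norm{\fM_{jl}^\Gamma}\le1/d .
 \label{eq:small}
\end{equation}
In particular, $\norm{\fH^\Gamma}\le3/d$.

\paragraph{The commutator and the fixed point.}
Every term of $\fM-\fM_0$ contains a scalar factor $\overline{\tau(Y)}$ or $\tau(Z)$, and this form is invariant under reversal. Therefore $\fC=\fM_0^\Gamma-\fM_0$. By \eqref{eq:cross} and \eqref{eq:small}, the form $\fC$ differs from $-\fM_0-\lambda^2(\fM_{12}+\fM_{21})$ by a centered form of norm at most $7/d$. Hence $\fC\dom4\fH+(7/d)\fI$.

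Finally, put $\fS=-\fM_0$. Then $\fS^\sharp=-\fM_0^\Gamma+\fC=\fS$. Since $\norm{\fM_0}\le3$,
\[
 \fS\fV^{-1}\fS\preceq\frac1q\,\fM_0^2\preceq\frac3q\,\fM_0\preceq\frac9q\,\fH .
\]
This completes the proof of Lemma~\ref{lem:hidden}.

\section{Calculations for the Pauli channel}\label{app:pauli}
We construct the form $\fS$ used in Theorem~\ref{thm:pauli}.

\paragraph{Pauli multipliers.}
Label the Hermitian two-qubit Pauli operators $\sigma_a$ by $a=(x_1,z_1,x_2,z_2)\in\mathbb F_2^4$, so that $\sigma_a\sigma_b=(-1)^{\langle a,b\rangle}\sigma_b\sigma_a$ for the standard symplectic product. For $a\ne0$, we have $\cF(\sigma_a)=\epsilon_a\sigma_a/3$, where $\epsilon_a=1$ for $XI,YI,IZ,YY,YZ,ZY$ and $\epsilon_a=-1$ otherwise. Equivalently,
\[
 \epsilon_a=-(-1)^{\phi(a)},\qquad \phi(a)=x_1+z_2+x_1x_2+x_2z_2+z_1z_2 .
\]
The polarization of $\phi$ is $\phi(a+b)+\phi(a)+\phi(b)=\langle\theta a,b\rangle$, where
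\[
 \theta(x_1,z_1,x_2,z_2)=(z_2,\ x_2,\ x_2+z_1,\ z_2+x_1),
 \qquad\theta^2+\theta+1=0.
\]
For $j=0,1,2$, define $15\times15$ matrices $N_j(a,b)=(-1)^{\langle\theta^ja,b\rangle}$ on the nonzero vectors, and let $\mathbb J$ be the all-ones matrix. The matrix $N_2$ is the entrywise product of $N_0$ and $N_1$. Each $N_j$ is symmetric, has row sums $-1$, and satisfies $N_j^2=16I-\mathbb J$.

\paragraph{Reduction to scalar matrices.}
Use the orthonormal basis $Y_a=\epsilon_a\sigma_a$ of $\cL_0(B)$. A real symmetric matrix $K$ represents the centered form $(Y_a,Y_b)\mapsto K_{ab}\sigma_a\sigma_b$. This form is positive exactly when $K$ is. It is invariant under reversal if $K_{ab}=0$ for all anticommuting pairs. For the channel $\cF'$, the restrictions of $\fM$ and $\fM+\fV$ to traceless arguments are represented by $\frac9{100}\mathbb J$ and
\[
 K_1=\tfrac{13}{10}I-\tfrac3{10}N_1,
\]
respectively. Put
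\[
 K_2=\tfrac3{20}I+\tfrac1{16}(\mathbb J+N_0)-\tfrac3{80}(N_1+N_2),
\]
and let $\fS$ be represented by $K_2-\frac9{100}\mathbb J$. The matrix $K_2$ vanishes wherever $N_0(a,b)=-1$. Hence $\fM+\fS$ is invariant under reversal, and $\fS^\sharp=\fS$. It remains to check that $K_1-K_2$ and $K_1+K_2-\frac9{50}\mathbb J$ are positive, since they represent $\fV-\fS$ and $\fV+\fS$.

\paragraph{Positivity.}
The nonzero vectors split into five orbits $\{a,\theta a,\theta^2a\}$. Together with zero, each orbit is a maximal isotropic subspace, because $\langle\theta a,a\rangle=0$. Hence $N_0+N_1+N_2=12\,\Pi_\theta-\mathbb J$, where $\Pi_\theta$ projects onto the functions that are constant on orbits. On the functions with zero s, the matrices $R_j=N_j/4$ are symmetric involutions with sum $3\Pi_\theta$. They all act as the identity on the four-dimensional space of orbit-constant functions with zero sum. On the ten-dimensional kernel of $\Pi_\theta$, they sum to zero, so $R_0R_1+R_1R_0=-I$. We obtain the following blocks.
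\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}cccc@{}}
\toprule
Dimension&$K_1$&$K_2$&$\frac9{50}\mathbb J$\\
\midrule
$1$&$\frac85$&$\frac{11}{10}$&$\frac{27}{10}$\\
$4$&$\frac1{10}$&$\frac1{10}$&$0$\\
$10$&$\frac{13}{10}-\frac65R_1$&$\frac3{20}+\frac25R_0$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Both required inequalities hold in the first two rows. In the last row, they follow from
\[
 \bigl(\tfrac65R_1+\tfrac25R_0\bigr)^2=\tfrac{28}{25}I\prec\bigl(\tfrac{23}{20}\bigr)^2I,
 \qquad
 \bigl(\tfrac65R_1-\tfrac25R_0\bigr)^2=\tfrac{52}{25}I\prec\bigl(\tfrac{29}{20}\bigr)^2I .
\]
Thus $-\fV\preceq\fS\preceq\fV$.

\end{document}
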